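# Better approximation ratios for the test cover problem with small tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test cover problem asks for the fewest tests, chosen from a given collection of subsets of $m$ items, that tell every two items apart. When no test has more than two items, it is closely tied to packing vertex-disjoint paths of length 2 in a graph. For every fixed $\epsilon>0$, we obtain in deterministic polynomial time a performance ratio of $6/7-\epsilon$ for the packing problem and of $15/14+\epsilon$ for this case of the test cover problem. The best published ratios known to us are $3/4-\epsilon$ and $9/8+\epsilon$.

We also determine how far local improvement can go. The ratio of the heuristic that exchanges at most $k$ paths tends to $5/6$ as $k$ grows, which settles a question of De Bontridder et al. Even exchanges of up to $cm$ paths, for some $c=c(\epsilon)>0$, do not guarantee more than $6/7+\epsilon$. For tests of at most $d$ items, we give a greedy algorithm with ratio $\ln d+\ln\ln d+O(1)$, whose leading term is optimal unless P = NP.

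## 1 Introduction

An instance of the *test cover problem* (TCP) has $m$ *items* and a collection of item sets, called *tests*. A test *separates* two items if it contains one of them but not the other. A *test cover* is a subcollection that separates all pairs of items, and we seek one of minimum size $\tau^*$. We assume that $m\ge 2$ and that a test cover exists. The restriction to tests of at most $d$ items is denoted by TCP$d$.

The problem models identification by binary attributes. De Bontridder, Halldórsson, Halldórsson, Hurkens, Lenstra, Ravi & Stougie [7] describe applications to plant diseases and to proteins, the latter of which motivates small tests. They give an $O(\log d)$-approximation algorithm for the TCP$d$ and study the TCP2 in depth. They tie it to the *problem of packing paths of length* 2 (PPP2), in such a way that a ratio $\rho$ for the PPP2 yields a ratio $3/2-\rho/2$ for the TCP2, and they prove both problems APX-hard.

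Their best guarantees come from a heuristic $H_k$ that repeatedly trades up to $k$ paths for one path more. Its ratio $\rho_k$ is determined for $k\le4$ in [7] [8]. In particular $\rho_4=2/3$, which gives $7/6$ for the TCP2. The value of $\lim_{k\to\infty}\rho_k$ is left open in [7].

Later progress came from the more general 3-set packing problem. There, exchanges of constant size approach the ratio $2/3$ [12]. Exchanges of logarithmic size give $3/4-\epsilon$ [6], and Cygan [5] and Fürer & Yu [10] attain this ratio in polynomial time. This implies $3/4-\epsilon$ for the PPP2 and $9/8+\epsilon$ for the TCP2. We know of no better published ratios; recent work on star packing [11] still quotes the set packing bound for stars of one fixed size. Our main result improves the two ratios to $6/7-\epsilon$ and $15/14+\epsilon$. See Table 1.

| problem | $H_4$ [7] | via set packing [5] [10] | $H_k$, $k\to\infty$ (Theorem 4.1) | Theorem 5.1 |
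|---|---|---|---|---|
| PPP2 | $2/3$ | $3/4-\epsilon$ | $5/6$ | $6/7-\epsilon$ |
| TCP2 | $7/6$ | $9/8+\epsilon$ | $13/12$ | $15/14+\epsilon$ |

Table 1: Earlier and new performance ratios

Section 2, which is independent of the rest, deals with the TCP$d$. The analysis in [7] gives a ratio of about $3\ln d$. We lower the leading constant to 1 and show that it cannot be lowered further unless P = NP.

Section 3 contains the main idea. We compare a given packing with an optimal one after changing it by a bounded number of rounds of moves that preserve its size. Rounds of this kind are used for set packing in [5] [6] [10], where each move brings in a member of the optimal solution. We add a move that builds a path from *one edge of each packing*, which has no counterpart for general sets. The closest precursor of our counting argument is due to Chen, Fernau, Ning, Raible & Wang [3]. By maximizing the overlap of two packings, they show that if a maximal packing of $j$ paths is not maximum, then some packing of $j+1$ paths reuses at least $2.5j$ of its vertices. That statement does not bound the size of the exchange, which is what we need.

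In Section 4 we prove that $\rho_k$ tends to $5/6$. In Section 5 we combine Section 3 with Cygan's search procedure to obtain the ratio $6/7-\epsilon$. Appendix A shows that the constant $6/7$ is tight for local improvement, even with far larger exchanges.

## 2 The TCP with tests of bounded size

Let $d\ge2$ and $\lambda=\log_2d$. For a partial selection of tests, let $U$ be the set of items that lie in no selected test. Group the other items into classes, two items being in the same class if no selected test separates them. Define

$$\Phi=2\lambda\max\{|U|-1,0\}+\sum_{C}\log_2(|C|!),$$

where $C$ ranges over the classes. The selection is a test cover exactly when $\Phi=0$. Our greedy algorithm starts with no tests and keeps adding a test that decreases $\Phi$ most. As $2^\Phi$ is an integer of polynomial length, this takes polynomial time. The factorial terms are the information content of Berman, DasGupta & Kao [1], who obtained the ratio $1+\ln m$ for the general TCP. The linear charge on $U$ removes the dependence on $m$.

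Let $\mathcal T^*$ be an optimal test cover. At most one item lies in none of its tests, and items that lie in exactly one of its tests lie in different ones. Hence every item set $W$ satisfies

$$\sum_{T\in\mathcal T^*:\,T\cap W\neq\emptyset}(|T\cap W|+1)\ge2(|W|-1).\tag{1}$$

For the set of all items, this gives the known bound $(d+1)\tau^*\ge2(m-1)$; see [4]. So initially $\Phi\le\lambda(d+1)\tau^*$.

We claim that, at any stage, the decreases offered by the individual tests of $\mathcal T^*$ add up to at least $\Phi$. We check this for each term.

A test $T$ decreases the term of a class $C$ by $\log_2\binom{|C|}{|T\cap C|}$. A permutation of $C$ is determined by the images of the sets $T\cap C$, $T\in\mathcal T^*$. Hence the product of these binomial coefficients is at least $|C|!$, as required.

Now let $u=|U|$ and $t=|T\cap U|\ge1$. We count the new class $T\cap U$ against the term of $U$, and use $\log_2 t!\le\lambda(t-1)$. The net decrease is at least $\lambda(t+1)$ if $t<u$, and at least $\lambda(u-1)$ if $t=u$. If no test of $\mathcal T^*$ contains $U$, the decreases sum to at least $2\lambda(u-1)$ by (1). If some test does contain $U$, it contributes at least $\lambda(u-1)$. So do the tests with $0<t<u$ together, since they miss at most one item of $U$. This proves the claim.

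Also, any test that separates a new pair decreases $\Phi$ by at least 1. Each greedy step therefore decreases $\Phi$ by at least $\max\{1,\Phi/\tau^*\}$, and so decreases $\int_0^\Phi\min\{1,\tau^*/x\}\,dx$ by at least 1. Initially this integral is at most $\tau^*(1+\ln(\lambda(d+1)))$.

**Theorem 2.1** *For $d\ge2$, the greedy algorithm above has performance ratio at most $1+\ln((d+1)\log_2d)$ for the* TCP$d$.

For a lower bound we use a result of Trevisan [15]: unless P = NP, set covering with sets of size at most $B$ cannot be approximated in polynomial time within $\ln B-O(\ln\ln B)$. We adapt the reduction of Moret & Shapiro [13] so that all tests are small.

Fix a large $d$, and put $B=\lfloor d/\ln d\rfloor$ and $h=\lfloor d/2\rfloor$. Take a set covering instance with $M$ elements, sets of size at most $B$, and optimum $\sigma^*\ge M/B$. We may assume $M\ge h^2$, as smaller instances can be solved by enumeration. Create two twin items for each element. Each set yields a test consisting of the first twins of its elements. Next, place the elements in $\lceil M/h^2\rceil$ square arrays of side $h$. Each nonempty row or column yields a test consisting of both twins of its elements.

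There are at most $4M/h$ array tests. They separate all pairs except the pairs of twins. A collection of set tests separates all twins exactly when the corresponding sets form a set cover. Thus every test cover contains a set cover, and
$$\tau^*\le\sigma^*+4M/h\le(1+O(1/\ln d))\,\sigma^*.$$
Since $\ln B=\ln d-O(\ln\ln d)$, we obtain the following.

**Theorem 2.2** *There is a constant $c$ such that, for every sufficiently large $d$, the* TCP$d$ *has no polynomial-time algorithm with performance ratio $\ln d-c\ln\ln d$, unless* P = NP.

## 3 Tests of size at most 2 and path packings

### 3.1 Packings and improvements

Let $G$ be a graph on $m$ vertices. A *2-path* is a path with two edges; when speaking of intersections or equality, we treat it as its vertex set. A *packing* is a set of disjoint 2-paths. It is *feasible* if it leaves some vertex uncovered. The PPP2 asks for a feasible packing of maximum size $\pi^*$.

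An instance of the TCP2 whose tests all have size 2 is a graph, with the items as vertices and the tests as edges. We quote the following from [7, Lemmas 4.1 and 4.5, Theorems 4.2 and 4.3].

**Lemma 3.1** *If a graph has a test cover, then $\tau^*=m-1-\pi^*$, and a maximal feasible packing of size $\pi$ can be extended in polynomial time to a test cover of size $m-1-\pi$. A polynomial-time algorithm with ratio $\rho$ for the* PPP2 *yields one with ratio $3/2-\rho/2$ for the* TCP2, *singleton tests included.*

A packing $\mathcal R$ *improves* a packing $\mathcal P$ if it meets fewer than $|\mathcal R|$ members of $\mathcal P$. Members common to $\mathcal R$ and $\mathcal P$ may be dropped from $\mathcal R$ without losing this property. By dropping further members one at a time, we can arrange that $\mathcal R$ meets exactly $|\mathcal R|-1$ members of $\mathcal P$. Exchanging those for $\mathcal R$ gives a packing of size $|\mathcal P|+1$, which is feasible whenever $|\mathcal P|<\pi^*$.

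The heuristic $H_k$ starts from any maximal feasible packing and replaces $j\le k$ members by $j+1$ for as long as this can be done feasibly. Its output is therefore either optimal, or not improved by any packing with at most $k+1$ members.

### 3.2 Shifting one packing towards another

Fix packings $\mathcal P=\{P_1,\dots,P_p\}$ and $\mathcal Q$, with $|\mathcal Q|=q$. Let $F$ be the graph formed by the edges of their members. Its maximum degree is at most 4. We construct packings $\mathcal P^t=\{P_1^t,\dots,P_p^t\}$ in $F$, for $t=0,1,\dots$, starting from $P_i^0=P_i$. They serve the analysis only and are never computed.

The *overlap* of a 2-path $P$ is $\max_{Q\in\mathcal Q}|P\cap Q|$. At time $t$, a vertex is *free* if $\mathcal P^t$ does not cover it, and the *degree* of $Q\in\mathcal Q$ is the number of members of $\mathcal P^t$ that it meets. We call $Q$ *active*, with *target* $P\in\mathcal P^t$, in two cases. Each case comes with a *shift*.

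(a) $Q$ has degree 1, contains a free vertex, and meets $P$. The shift replaces $P$ by $Q$.

(b) $Q$ has degree 2 and contains a free vertex $f$, some neighbor $x$ of $f$ on $Q$ lies on $P$, and $P$ has overlap 1. The shift replaces $P$ by $(f,x,x')$, where $x'$ is a neighbor of $x$ on $P$.

A shift of type (a) raises the overlap from 1 or 2 to 3. A shift of type (b) raises it from 1 to 2.

To form $\mathcal P^{t+1}$, let each active $Q$ choose one target, and let each chosen target accept one of the at most three members of $\mathcal Q$ that chose it. Perform all accepted shifts at once, keeping the indices. Each new path consists of vertices of its own target and free vertices of its own $Q$. Hence $\mathcal P^{t+1}$ is a packing, and

$$P_i^{t+1}\text{ meets }P_i^t\text{ and no other member of }\mathcal P^t.\tag{2}$$

Let $a_t$ be the number of active members of $\mathcal Q$ at time $t$, and let $e_t$ be the number of members of degree 2.

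**Lemma 3.2** *For every integer $r\ge1$ there is a $t\in\{0,\dots,r-1\}$ with $a_t\le6p/r$.*

PROOF. At least $a_t/3$ shifts take place between times $t$ and $t+1$. Each index $i$ is shifted at most twice in all, because a target has overlap at least 1 and each shift raises it. Hence $\sum_t a_t\le6p$. □

The next lemma carries an improvement of $\mathcal P^t$ back to $\mathcal P$. It follows the lifting step in [5, proof of Lemma 3.11], but relies on property (2) alone.

**Lemma 3.3** *Suppose that $\mathcal S\subseteq\mathcal Q$ improves $\mathcal P^t$. Then $\mathcal P$ is improved by a packing that can be partitioned into sets $\mathcal R_Q$, $Q\in\mathcal S$, such that $|\mathcal R_Q|\le4^t$ and every vertex covered by $\mathcal R_Q$ is within distance $4t$ of $Q$ in $F$.*

PROOF. Let $\mathcal R$ improve $\mathcal P^j$, where $j\ge1$. Let $I$ be the set of indices $i$ for which $P_i^j$ meets $\mathcal R$, and let $J$ be the set of those for which $P_i^{j-1}$ meets $\mathcal R$. Put
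$$\mathcal R'=\mathcal R\cup\{P_i^j:i\in J\setminus I\}.$$
This is a packing, by the definition of $I$. By (2), the members of $\mathcal P^{j-1}$ that it meets are those indexed by $J$. Since $|\mathcal R'|>|I|+|J\setminus I|\ge|J|$, it improves $\mathcal P^{j-1}$.

Give each added path $P_i^j$ a parent in $\mathcal R$ that meets $P_i^{j-1}$. A parent receives at most three children. By (2), every vertex of a child is within distance 4 of its parent.

Start with $\mathcal R=\mathcal S$ and apply this step for $j=t,\dots,1$. Let $\mathcal R_Q$ consist of $Q$ and its descendants. □

We now come to the inequality on which both performance bounds rest.

**Lemma 3.4** *If no member of $\mathcal Q$ has degree 0 at time $t$, then*
$$6q\le6p+e_t+5a_t.$$

PROOF. Call $Q\in\mathcal Q$ *blocked* if it contains a free vertex but is not active, and let $b$ be the number of blocked members. By (a), a blocked $Q$ has degree 2. So it consists of one free vertex and one vertex from each of two members of $\mathcal P^t$. An active $Q$ has at most two free vertices. Counting the vertices covered by $\mathcal Q$ gives

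$$3q\le3p+b+2a_t.\tag{3}$$

For each blocked $Q$, choose a neighbor $x$ on $Q$ of its free vertex, and let $P\in\mathcal P^t$ contain $x$. Then $P\cap Q=\{x\}$. As (b) does not apply, the overlap of $P$ exceeds 1. Hence the other two vertices of $P$ lie on a single $Q'\in\mathcal Q$.

The map $Q\mapsto Q'$ is injective. Indeed, $P$ is the only member of $\mathcal P^t$ with two vertices on $Q'$, the vertex $x$ is the remaining vertex of $P$, and $x$ determines $Q$.

If the third vertex of $Q'$ is free, then $Q'$ is active by (a). Otherwise $Q'$ has degree 2 and no free vertex. In neither case is $Q'$ blocked. The blocked members and their images are thus $2b$ distinct members of $\mathcal Q$, each active or of degree 2. So $2b\le e_t+a_t$, and the lemma follows from (3). □

## 4 Exchanges of constant size

The worst-case instances here and in Appendix A share one construction. Let $K$ be a simple graph whose nodes have degree 1 or 3. Its *expansion* $G(K)$ is defined as follows.

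- A node of degree 3 becomes a 2-path, called a *node path*. Its three vertices serve as *ports*, one for each incident edge.
- A node of degree 1 becomes a single port, called a *terminal*.
- An edge becomes a *connector*, which is a path $(g_1,g_2,g_3,g_4)$ on four new vertices. We join $g_2$ to one port of the edge and $g_3$ to the other.

The *standard packing* consists of all node paths and the path $(g_2,g_3,g_4)$ of each connector. The *full packing* has two members for each connector: $g_1,g_2$ with the port at $g_2$, and $g_4,g_3$ with the port at $g_3$. It covers all of $G(K)$.

Suppose that $G(K)$ is a subgraph of a graph in which no nonterminal vertex of $G(K)$ has further neighbors. A 2-path of that graph is *inner* if it contains a nonterminal vertex of $G(K)$.

**Lemma 4.1** *Let $\mathcal R$ be a packing in such a graph. Let $Z_3$ be the set of nodes of degree 3 whose node path is not in $\mathcal R$, and let $Z_1$ be the set of nodes of degree 1 whose terminal lies on an inner member of $\mathcal R$. If $Z_1\cup Z_3$ spans $z$ edges of $K$, then the number of inner members of $\mathcal R$ exceeds the size of the standard packing by at most $z-|Z_3|$.*

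PROOF. An inner member that meets no connector is a node path. A member that meets a connector contains its vertex $g_2$ or $g_3$, so at most two members meet it. If two do, then the one through $g_2$ avoids $g_3$ and must contain the port at $g_2$. Likewise the other contains the port at $g_3$. Both ends of the corresponding edge of $K$ then lie in $Z_1\cup Z_3$. Compared with the standard packing, $\mathcal R$ thus loses $|Z_3|$ node paths and gains at most $z$ paths at the connectors. □

**Theorem 4.1** *Let $k\ge0$ and $r=1+\lfloor\log_4(k+1)\rfloor$. The performance ratio of $H_k$ for the* PPP2 *satisfies*
$$\frac56\cdot\frac r{r+5}\le\rho_k\le\frac56.$$
*Hence $\lim_{k\to\infty}\rho_k=5/6$. The ratio of the extension of $H_k$ to the* TCP2 *tends to $13/12$.*

PROOF. Let $\mathcal P$ be an output of $H_k$ that is not optimal, and let $\mathcal Q$ be optimal. Take $t$ from Lemma 3.2. If some $Q$ had degree 0 at time $t$, then $\{Q\}$ would improve $\mathcal P^t$. By Lemma 3.3, a packing with at most $4^{r-1}\le k+1$ members would improve $\mathcal P$, which is impossible. So Lemma 3.4 applies. With $e_t\le q$ it gives $5q\le(6+30/r)p$, which is the lower bound.

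For the upper bound, let $K$ be a cubic graph of girth greater than $k$ [9], with $n$ nodes. Add an isolated vertex to $G(K)$, so that $m=9n+1$. The standard packing has size $5n/2$, and the full packing shows that $\pi^*=3n$. Let $\mathcal R$ be a packing that omits at most $k$ members of the standard packing. In Lemma 4.1, $Z_1$ is empty and $|Z_3|\le k$. So $Z_3$ induces a forest, and $|\mathcal R|\le5n/2$. Thus $H_k$ may stop at the standard packing.

The extension of that packing is a test cover of size $13n/2$, whereas $\tau^*=6n$. Together with Lemma 3.1, this proves the last statement. □

## 5 Exchanges of logarithmic size

In Section 4 we used the trivial bound $e_t\le q$. Larger exchanges bring $e_t$ down to about $p$, and Lemma 3.4 then gives the ratio $6/7$. We must take care that these exchanges can be found in polynomial time.

The *conflict graph* of two packings $\mathcal R$ and $\mathcal P$ is bipartite. Its nodes are the members of $\mathcal R$ and the members of $\mathcal P$ that they meet, and its edges join intersecting members. A graph has *pathwidth* at most $w$ if there is a sequence of node sets, or *bags*, of size at most $w+1$, such that each edge lies within a bag and each node lies in a nonempty interval of bags. We use the following result of Cygan [5, Theorem 3.6], applied to the vertex sets of the 2-paths of $G$. Its proof, by color coding, is constructive.

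**Lemma 5.1** *Given a packing $\mathcal P$ and integers $s,w\ge1$, one can find deterministically, in time $2^{O(s)}m^{O(w)}$, an improving packing with at most $s$ members whose conflict graph with $\mathcal P$ has pathwidth at most $w$, if there is one.*

A graph with noticeably more edges than nodes has a subgraph of logarithmic size with more edges than nodes [2]. We need a layered form of this fact. It is a variant of [5, Lemma 3.8], and the device of discarding edges that interfere with old layers is taken from there.

**Lemma 5.2** *Let $0<\delta\le1$ and $D\ge1$, and let $\beta$ be a positive integer with $D(1+\delta)^{-\beta}\le\delta$. Let $\Gamma$ be a loopless multigraph with $p\ge1$ nodes and at least $(1+2\delta)p$ edges. Suppose that a symmetric relation of closeness is given on the edges, each edge being close to at most $D$ edges. Then some edge set $S$ has more members than endpoints and can be split into layers $S_1,\dots,S_h$ such that*

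- *$h\le1+\log_{1+\delta}p$;*
- *each layer has at most six edges;*
- *if an edge of $S_i$ is close to an edge of $S_j$, then $|i-j|\le\beta$.*

PROOF. Replace $\Gamma$ by a minimal nonempty induced subgraph with at least $1+2\delta$ edges per node. By minimality, every node set $X$ is incident with at least $(1+2\delta)|X|$ edges.

Choose a node $v$. Put $X_0=\{v\}$, and $E_i=\emptyset$ for $i\le0$. Obtain $E_{i+1}$ from $E_i$ by adding all edges that are incident with $X_i$ and not close to any edge of $E_{i-\beta}$. Obtain $X_{i+1}$ from $X_i$ by adding their endpoints. Stop at the first $h$ with $|E_h|>|X_h|$.

We show by induction that $|X_{i+1}|\ge(1+\delta)|X_i|$ as long as $|E_j|\le|X_j|$ for all $j\le i+1$. If $i\ge\beta$, the induction hypothesis gives $|E_{i-\beta}|\le|X_{i-\beta}|\le(1+\delta)^{-\beta}|X_i|$. If $i<\beta$, then $E_{i-\beta}$ is empty. In both cases
$$|X_{i+1}|\ge|E_{i+1}|\ge(1+2\delta)|X_i|-D|E_{i-\beta}|\ge(1+\delta)|X_i|.$$
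So the process stops, and $(1+\delta)^{h-1}\le p$.

Assign the edges of $E_i\setminus E_{i-1}$ to layer $i$. By construction, the layers of close edges differ by at most $\beta$. For each node of $X_i\setminus X_{i-1}$, select an edge of layer $i$ that joins it to $X_{i-1}$. The selected edges form a tree on $X_h$, in which the layers strictly decrease along every path towards $v$.

At least two edges of $E_h$ are outside this tree. Let $S$ consist of two of them, together with the tree paths from their at most four endpoints to $v$. Then $S$ is a tree plus two edges on the same nodes, and it has at most six edges in each layer. □

We now specify the algorithm. Given $0<\epsilon<1$, put $r=\lceil4/\epsilon\rceil$, $\delta=1/r$, and $D=4^{8r+1}$. Take the least $\beta$ allowed in Lemma 5.2, and let
$$s=6\cdot4^r\lceil1+\log_{1+\delta}m\rceil,\qquad w=6\cdot4^r(\beta+1).$$
Algorithm $A_\epsilon$ starts from a maximal feasible packing. As long as the packing has fewer than $\lfloor(m-1)/3\rfloor$ members and Lemma 5.1 finds an improvement, it enlarges the packing by one member, as in Section 3.1. Apart from the parameters and this size limit, it is Cygan's algorithm for set packing; the gain lies in the analysis.

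**Theorem 5.1** *For every fixed $0<\epsilon<1$, algorithm $A_\epsilon$ runs in deterministic polynomial time and has performance ratio at least $6/7-\epsilon$ for the* PPP2. *Its extension to the* TCP2 *has performance ratio at most $15/14+\epsilon$.*

PROOF. There are at most $m/3$ iterations. Each takes polynomial time, since $s=O(\log m)$ and $w$ is constant.

Suppose that the output $\mathcal P$ is not optimal, and let $\mathcal Q$ be optimal. Then $\mathcal P$ has no improvement of the kind in Lemma 5.1. Take $t<r$ with $a_t\le6p/r$.

No member of $\mathcal Q$ has degree 0 at time $t$. Otherwise Lemma 3.3 would give an improvement with at most $4^t\le s$ members, whose conflict graph has fewer than $2\cdot4^t\le w$ nodes. In particular, $p\ge1$.

We claim that $e_t<(1+2\delta)p$. Suppose not. Form a multigraph $\Gamma$ on the members of $\mathcal P^t$, in which each $Q$ of degree 2 is an edge between the two members that it meets. Call $Q$ and $Q'$ close if their distance in $F$ is at most $8r$. As $F$ has maximum degree at most 4, fewer than $4^{8r+1}$ vertices are within this distance of $Q$. So $Q$ is close to at most $D$ edges.

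Lemma 5.2 provides a set $\mathcal S\subseteq\mathcal Q$, with layers $\mathcal S_1,\dots,\mathcal S_h$, that improves $\mathcal P^t$. Lemma 3.3 turns it into a packing $\mathcal R$ that improves $\mathcal P$. Put $\mathcal R_i=\bigcup_{Q\in\mathcal S_i}\mathcal R_Q$, with $\mathcal R_i=\emptyset$ for $i>h$. Then $|\mathcal R_i|\le6\cdot4^{r-1}$, and so $|\mathcal R|\le s$.

If a member of $\mathcal P$ meets both $\mathcal R_Q$ and $\mathcal R_{Q'}$, then $Q$ and $Q'$ are at distance at most $8t+2\le8r$ in $F$. Hence a member of $\mathcal P$ can meet both $\mathcal R_i$ and $\mathcal R_j$ only if $|i-j|\le\beta$. For $i=1,\dots,h$, form a bag from $\mathcal R_i\cup\dots\cup\mathcal R_{i+\beta}$ and the members of $\mathcal P$ that this set meets. Each bag has at most $w$ elements. Each edge of the conflict graph lies within a bag, and by the preceding observation each node lies in an interval of bags. So $\mathcal R$ is an improvement of the kind in Lemma 5.1. This contradiction proves the claim.

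Lemma 3.4 now gives
$$6q\le6p+(1+2/r)p+30p/r=(7+32/r)p.$$
Hence $p/q\ge6/7-4/r\ge6/7-\epsilon$. The bound for the TCP2 follows from Lemma 3.1. □

The running time is $m^{2^{O(1/\epsilon)}}$, so the result is of theoretical interest only. The theorem also applies to packing 2-paths without the requirement of an uncovered vertex: just add an isolated vertex to the graph.

Neither a sharper analysis nor a larger choice of the constants can raise the value $6/7$. The following theorem is proved in Appendix A.

**Theorem 5.2** *For every $\epsilon>0$ there is a $c>0$ with the following property. There are graphs with arbitrarily large $m$ that have a test cover and a maximal feasible packing $\mathcal P$ such that*

- *$|\mathcal P|\le(6/7+\epsilon)\pi^*$, and the extension of $\mathcal P$ to a test cover has size at least $(15/14-\epsilon)\tau^*$;*
- *every packing larger than $\mathcal P$ omits more than $cm$ members of $\mathcal P$.*

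This limits algorithms that start from an arbitrary maximal packing and accept only exchanges that enlarge it. It is not a hardness result, and other methods may do better.

## A Worst-case instances for exchanges of linear size

We prove Theorem 5.2. Lower bounds for large exchanges are known for set packing [10] [14], and our use of a locally sparse incidence structure is in their spirit. An additional difficulty here is that edges from two packings combine into new 2-paths, all of which must be controlled.

**A sparse multigraph.** Fix $L\ge3$ and put $\eta=1/(L^{10}+2)$. Let $X_0$ be the multigraph with three *tree* nodes $T_1,T_2,T_3$, two *chain* nodes $C_1,C_2$, and $L$ *link* nodes. It has $L$ parallel edges $T_1C_1$ and $L$ parallel edges $T_2C_2$, and each link is joined to $T_3$, $C_1$, and $C_2$.

Form $X$ by taking $N$ copies of each node and replacing each edge by a perfect matching between the copies of its ends. The maximum degree of $X$ is $L$. We claim that there is a $\gamma=\gamma(L)>0$ such that, for every $N$, the matchings can be chosen so that

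$$\text{every set of }z\le\gamma N\text{ nodes spans at most }(1+\eta)z\text{ edges.}\tag{4}$$

Orient the edges of $X_0$, and choose the matchings uniformly and independently. Fix a set of $z\le N/2$ nodes, and reveal one by one the at most $Lz$ edges whose tails are in it. Each has its head in the set with conditional probability at most $z/(N-z)\le2z/N$. The set therefore spans more than $(1+\eta)z$ edges with probability at most $2^{Lz}(2z/N)^{(1+\eta)z}$.

There are at most $(3(L+5)N/z)^z$ sets of size $z$. So (4) fails with probability at most $\sum_{z\ge1}(A\gamma^\eta)^z$, where $A=3(L+5)2^{L+2}$. For small $\gamma\le1/2$ this is less than 1, which proves the claim.

**The graph.** Replace each node of $X$ by a block, for which we use the same name.

- A tree becomes the expansion $G(K)$ of a tree $K$ with $L$ leaves and $L-2$ nodes of degree 3. Its standard packing has size $3L-5$ and its full packing has size $4L-6$.
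- A chain becomes a path $(u_1,v_1,w_1,\dots,u_L,v_L,w_L)$. The vertices $u_i$ are its *hubs*.
- A link becomes a 2-path.

For a tree–chain edge of $X$, identify a terminal of the tree with a vertex $v_i$ of the chain. For a tree–link edge, identify a terminal with the middle vertex of the link. For a chain–link edge, join a hub by a new edge to an end of the link. Use each terminal, each $v_i$, each hub, and each link vertex exactly once. Finally, add one isolated vertex. The resulting graph has $m=(42L-54)N+1$ vertices. Its edges form a test cover, since it has just one isolated vertex and no isolated edge.

Let $\mathcal P$ consist of the standard packings of the trees, the paths $(u_i,v_i,w_i)$ of the chains, and the links. Then $|\mathcal P|=(12L-15)N$.

A second packing consists of the full packings of the trees and, in each chain, the paths formed by $w_{i-1}$, $u_i$, and the link end adjacent to $u_i$, for $2\le i\le L$. It shows that $\pi^*\ge(14L-20)N$. By Lemma 3.1, the extension of $\mathcal P$ has size $(30L-39)N$, while $\tau^*\le(28L-34)N$. For large $L$, these values give the ratios in the theorem.

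It remains to prove that every packing $\mathcal R$ with $|\mathcal P\setminus\mathcal R|\le\gamma N/2$ satisfies $|\mathcal R|\le|\mathcal P|$. This also shows that $\mathcal P$ is maximal, and we may then take $c=\gamma/(84L)$.

**The gain of an exchange.** Call a member of $\mathcal R$ a *hub path* if it contains a hub and is not inner for any tree. Hubs are at distance at least 3 from each other, so a hub path contains exactly one. Deleting all hubs and all nonterminal tree vertices leaves only the links, the edges $v_iw_i$, and the isolated vertex. Hence each member of $\mathcal R$ is inner for a tree, is a hub path, or is a link.

Mark an edge of $X$ at a tree if its terminal lies on a member of $\mathcal R$ that is inner for that tree. Mark a chain–link edge if a hub path contains both its hub and its link end. Let $Y$ consist of the marked edges and their endpoints.

Each chain or link of $Y$ contains a member of $\mathcal P\setminus\mathcal R$. Each tree of $Y$ has a terminal on such a member, and no member of $\mathcal P$ contains two terminals. Therefore $|V(Y)|\le2|\mathcal P\setminus\mathcal R|\le\gamma N$.

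For a chain $C$, let $x_C$ and $y_C$ be the numbers of its marked edges to trees and to links. Let $\ell_C$ be the number of its hubs that lie on no hub path.

By Lemma 4.1 and the acyclicity of $K$, a tree $T$ of $Y$ gains at most $\deg_Y T-1$ paths over its standard packing, and any other tree gains nothing. A chain $C$ has $L-\ell_C$ hub paths. No link of $Y$ belongs to $\mathcal R$. With sums over the trees and chains of $Y$, we get

$$\begin{aligned}|\mathcal R|-|\mathcal P|&\le\sum_T(\deg_YT-1)-\sum_C\ell_C-\#\{\text{links of }Y\}\\&=|E(Y)|-|V(Y)|-\sum_C(y_C+\ell_C-1).\end{aligned}\tag{5}$$

**The chains.** Delete from a chain $C$ the $x_C$ terminals of its marked edges, and consider the $x_C$ segments that end just before a deleted vertex. A segment with $j$ hubs has $2j-1$ other vertices, except that the first segment has only $2j-2$. A hub path needs two vertices besides its hub, and must take them from its segment or from the link at its hub. So each of these segments has a hub that either lies on no hub path or has a hub path entering a link. Thus
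$$x_C\le y_C+\ell_C.$$
In particular, $y_C+\ell_C\ge1$ for every chain of $Y$. Call such a chain *light* if $y_C+\ell_C=1$, and *heavy* otherwise.

A light chain that has degree at least 2 in $Y$ must have $x_C=y_C=1$ and $\ell_C=0$. Its first segment is two vertices short, and only one hub path can make up for this. That hub path therefore contains *the middle vertex of the link it enters*.

**The components.** Let $Y'$ be $Y$ without its heavy chains. We claim that a simple path in $Y'$ has at most nine nodes.

Suppose that a chain $C$ is an interior node of such a path. One of its two neighbors on the path is a link whose middle vertex lies on a hub path of $C$. That link is then adjacent in $Y$ neither to a tree nor to another light chain of degree 2. So the path ends at the link or at the next node. Hence chains occur only among the first three and the last three nodes of the path. The nodes in between alternate between trees and links. A link is adjacent to only one tree, so there are at most three of them. This proves the claim.

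It follows that each component of $Y'$ has at most $1+L+\dots+L^8\le L^9$ nodes. Let $W$ be a component of $Y$ with $h$ heavy chains. Then $W$ has at most $L^9$ nodes if $h=0$, and at most $h(1+L^{10})$ nodes otherwise. In both cases, (4) and the choice of $\eta$ give
$$|E(W)|-|V(W)|\le\lfloor\eta|V(W)|\rfloor\le h.$$

So $|E(Y)|-|V(Y)|$ is at most the number of heavy chains. In the last sum of (5), each heavy chain contributes at least 1 and each light chain contributes 0. Hence $|\mathcal R|\le|\mathcal P|$, which completes the proof of Theorem 5.2. □
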